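# THE EXACT EFFECT OF ITERATED CURVATURE PRUNING IN BLOCK MODELS OF DEGREE NEAR √n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature is used in community detection by deleting edges of low curvature, once or repeatedly. We determine what this does for the Degree-Corrected Ricci Curvature (DCRC). The setting is a symmetric degree-corrected block model with $n$ nodes, $K=O(\sqrt n)$ communities and constant signal-to-noise ratio $t$. The degree satisfies $\sqrt n\ll d\le n^{1/2+\varepsilon}$, where $\varepsilon$ depends on the number of rounds. For any fixed number of rounds with deterministic cutoffs, we derive an exact recursion for the surviving edges and the limiting spectral measure of the community vectors.

If $K=o(\sqrt n)$, *pruning has the same spectral effect as deleting edges independently and without regard to the communities*. If $K\sim\gamma\sqrt n$ and degrees are homogeneous, there is a discontinuous transition at $\gamma t^2=\mu_c$, a universal constant in $[0.42,1.1]$. Below it, no fixed number of rounds multiplies $t^2$ by more than ten. Above it, the gain is unbounded. If also $(\log n)^2\le d/\sqrt n\le e^{\sqrt{\log n}}$, then above the transition $O(\log n)$ rounds delete every between-community edge, and the connected components are the communities up to $o(n)$ nodes. For $\gamma>\mu_c$, this extends below the Kesten–Stigum threshold.

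## 1 INTRODUCTION

Edges that join different communities tend to lie in few triangles, so they tend to have low discrete curvature. Two kinds of algorithm exploit this. Divisive methods delete the lowest-scoring edges, recompute the scores, and continue until the network falls apart (Radicchi et al., 2004; Sia et al., 2019). Preprocessing methods prune the network and pass it to another algorithm (Park & Li, 2025; Kolahdooz et al., 2026).

Our starting point is *Degree-Corrected Ricci Curvature for Networks* (Anonymous, n.d.), which we call the DCRC paper. It introduces a curvature whose population value does not depend on the degree parameters of the two endpoints. It studies the *diagonal-dominating property*, that curvature is larger within communities than between them. It also reports experiments in which pruning improves spectral clustering, but its theory does not cover the pruned network.

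Existing guarantees concern strong signals. Tian et al. (2023) analyze curvature flows on a family of deterministic graphs. The closest result is that of Kotharkar (2026), who shows that Lin–Lu–Yau reweighting enlarges the eigengap of a two-block model. There the two edge probabilities differ by a constant factor, so the communities are already easy to recover. Paul et al. (2018) give error bounds for triangle-weighted spectral clustering. These results do not say whether pruning moves the point at which detection becomes possible. The difficulty is that pruning changes a constant fraction of the edges, through a discontinuous function of the same network, while the signal is carried by a vanishing fraction.

The scale $K\asymp\sqrt n$ is known to be special. Chin et al. (2025) prove low-degree hardness below the Kesten–Stigum threshold for $K\le n^{1/2-\varepsilon}$. They cross that threshold in sparse models with $K\ge n^{1/2+\varepsilon}$, and they leave $K\approx\sqrt n$ open. At this scale, the motif counts of Carpentier et al. (2025) require a diverging signal-to-noise ratio.

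We work in a symmetric model with degree slightly above $\sqrt n$, the sparse end of the range in the DCRC paper. Our contributions are as follows.

**Theory.** We give an exact state evolution for any fixed number of pruning rounds (Theorem 1). We prove that it determines how the community vectors are spread over the spectrum of the pruned network (Theorem 2). For homogeneous degrees, the recursion has a discontinuous transition (Theorem 3).

**Methodology.** We condition on everything except the division between two communities. The pruned network is then an even, local function of independent signs. A Fourier expansion separates the signal from the dependence that pruning creates.

**Application.** Studentized pruning can lower the threshold of the degree-normalized adjacency matrix when $K\asymp\sqrt n$. It strictly raises it when $K=o(\sqrt n)$ (Corollary 1). A single cutoff on the raw DCRC can remove all community information from the leading eigenvectors (Corollary 2). Above the transition, for homogeneous degrees and a narrower range of $d$, pruning alone recovers the communities (Theorem 4).

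All proofs are in the Appendix.

## 2 LIMITATIONS OF THE DIAGONAL-DOMINATING PROPERTY

Let $A$ be the adjacency matrix, $n_i$ the degree of node $i$, and $n_{ij}$ the number of common neighbors of $i$ and $j$. The curvature is $\mathrm{DCRC}(i,j)=n_{ij}/(n_in_j)$. We use the symmetric form of the degree-corrected block model (DCBM) of Karrer & Newman (2011).

**Definition 1** (DCBM). *Let $\nu$ be a fixed probability measure with mean one and compact support in $(0,\infty)$. Draw $\theta_i\sim\nu$ and uniform labels $\ell_i\in\{1,\dots,K\}$, all independently, with $K\ge2$. Given these, the edges are independent and*
$$\mathbb P(A_{ij}=1)=\theta_i\theta_j\big(q+\delta\,1\{\ell_i=\ell_j\}\big),\qquad i<j.$$
*The case $\theta_i\equiv1$ is the stochastic block model (SBM).*

Write $s=n/K$, $d=nq$ and $m=d/\sqrt n$. These are the scales of a community, of a degree, and of the standard deviation of $n_{ij}$. Let $R$ be the number of pruning rounds.

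**Assumption 1.** *$s\delta/\sqrt d\to t\in(0,\infty)$ and $K/\sqrt n\to\gamma\in[0,\infty)$.*

**Assumption 2.** *$R$ is fixed, $m\to\infty$, and $m\le n^{\varepsilon_R}$, where $\varepsilon_R>0$ is a small constant depending only on $R$.*

Fixed $K$ corresponds to $\gamma=0$. In the SBM, the Kesten–Stigum threshold is $t=1$. If $m\to\infty$ and $m=n^{o(1)}$, then Assumption 2 holds for every $R$.

**A motivating example.** In the SBM, sharing a community raises the mean of $n_{ij}$ by about $s\delta^2$. Measured in standard deviations, this gap tends to
$$\mu:=\lim s\delta^2/m=\gamma t^2 .$$
The population curvature is diagonal-dominating for every $\delta>0$. Yet the two curvature histograms overlap for every finite $\mu$, and they coincide in the limit when $\gamma=0$. Diagonal dominance therefore does not tell us whether pruning is useful.

## 3 ITERATED CURVATURE PRUNING

Fix a compact interval $I\subset(0,\infty)$ whose interior contains the support of $\nu$. Let $\hat\theta_i$ be $n_i/d$, clipped to $I$. A cutoff on DCRC is a cutoff on $n_{ij}$ that depends on the two degrees.

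**Definition 2** (Pruning). *Set $A^{(0)}=A$, and let $n^{(r)}_{ij}$ count common neighbors in $A^{(r)}$. An edge $ij$ of $A^{(r)}$ is kept in $A^{(r+1)}$ if*
$$n^{(r)}_{ij}+\zeta^{(r)}_{ij}\ge h_r(\hat\theta_i,\hat\theta_j).$$
*The $\zeta^{(r)}_{ij}$ are independent uniform variables on $[0,1]$ that break ties. The output is $B=A^{(R)}$.*

Triangles are recounted in every round, while the normalization uses the original degrees. We measure cutoffs in standard deviations:
$$h_r=\Lambda_r+\tau_r\sqrt{\Lambda_r}.$$
The *schedule* $\tau_0,\dots,\tau_{R-1}$ consists of fixed symmetric Lipschitz functions on $I^2$. The centering $\Lambda_r$ is the mean count in a Poisson model without communities, which we now define. For a kernel $p$, put
$$\langle p\rangle(x,y)=xy\int v^2p(x,v)p(v,y)\,\nu(dv).$$
Let $N$ be a unit-rate Poisson process and $\zeta_k$ independent uniform variables. Starting from $p_0=1$, set, pointwise in $(x,y)$,
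$$\Lambda_r=m^2\langle p_r\rangle,\qquad p_{r+1}=\mathbb P\big(N(\Lambda_k)+1+\zeta_k\ge h_k\text{ for all }k\le r\big).\tag{1}$$

We call a schedule *studentized* if every $\tau_r$ is constant. In the first round, the choice $\tau_0=c\sqrt{xy}$ makes $h_0$ proportional to $xy$. It is therefore a single cutoff on the raw DCRC.

**3.1 State evolution.** Let $W$ be a standard Brownian motion. Starting from $\rho_0=\pi_0=1$, define kernels by
$$\begin{aligned}\rho_{r+1}&=\mathbb P\big(W(\langle\rho_k\rangle)\ge\tau_k\langle\rho_k\rangle^{1/2}\text{ for all }k\le r\big),\\ \pi_{r+1}&=\mathbb P\big(W(\langle\rho_k\rangle)+\mu\langle\pi_k\rangle\ge\tau_k\langle\rho_k\rangle^{1/2}\text{ for all }k\le r\big).\end{aligned}\tag{2}$$
These kernels are continuous and positive. For a studentized schedule, Brownian scaling shows that each $\rho_r$ is constant.

**Theorem 1** (State evolution). *Under Assumptions 1–2, the fraction of between-community edges that survive converges in probability to $\iint xy\,\rho_R\,d\nu\,d\nu$. If $\gamma>0$, the fraction of within-community edges that survive converges in probability to $\iint xy\,\pi_R\,d\nu\,d\nu$.*

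**3.2 The spectrum of the pruned network.** For a positive continuous function $a$ on $I$, let
$$M_{ij}=d^{-1/2}a(\hat\theta_i)B_{ij}\,a(\hat\theta_j).$$
The choice $a=1$ gives the adjacency matrix used by SCORE (Jin, 2015). The choices $a(x)=(x+c)^{-1/2}$ give degree-normalized matrices.

Let $S$ be the union of communities 1 and 2. Put $\sigma_i=1$ on the first, $\sigma_i=-1$ on the second, and $\sigma_i=0$ elsewhere. For a continuous function $\varphi$, define the *community vector*
$$u_\varphi(i)=\sigma_i\varphi(\theta_i)/\sqrt{|S|}.$$
Its *spectral measure* puts mass $(v^\top u_\varphi)^2$ at the eigenvalue of each vector $v$ in an orthonormal eigenbasis of $M$.

Let $V$ and $T$ be the integral operators on $L^2(\nu)$ with kernels
$$V(x,y)=a(x)^2a(y)^2xy\,\rho_R(x,y),\qquad T(x,y)=t\,a(x)a(y)\,xy\,\pi_R(x,y).$$
For large $\operatorname{Im}z$, the map $g\mapsto-1/(z+Vg)$ is a contraction on the continuous functions with $\operatorname{Im}g\ge0$ and $|g|\le1/\operatorname{Im}z$. Let $g$ be its fixed point. This is the usual equation for matrices with independent entries (Ajanki et al., 2017).

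**Theorem 2** (Spectral equivalence). *Under Assumptions 1–2, for every real continuous $\varphi$, the spectral measure of $u_\varphi$ converges weakly in probability. For large $\operatorname{Im}z$, the Stieltjes transform of the limit is*
$$\int\varphi\,g\,\psi\,d\nu,\qquad\text{where }\psi+T(g\psi)=\varphi.\tag{3}$$
*If $\gamma=0$, the same limit arises when each edge of $A$ is instead kept independently with probability $\rho_R(\theta_i,\theta_j)$.*

**3.3 A discontinuous transition.** In the SBM, $\langle p\rangle=p^2$. Theorem 2 then says that pruning replaces $t^2$ by $t^2\pi_R^2/\rho_R$ (see Corollary 1). The best possible gain is
$$\Gamma(\mu)=\sup\pi_R^2/\rho_R,$$
where the supremum is over all $R\ge0$ and all schedules.

**Theorem 3** (Critical point). *For the recursion (2) in the SBM, there is a constant $\mu_c\in[(2e)^{-1/2},\,1.1]$ with the following properties.*

- *If $\mu\le\mu_c$, then $\Gamma(\mu)\le4/\mu_c<10$.*
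- *If $\mu>\mu_c$, then $\Gamma(\mu)=\infty$. Moreover, some infinite schedule has $\rho_r\to0$ and $\inf_r\pi_r>0$.*

Above $\mu_c$, each round makes the next round's curvature more informative, and this feedback does not stop. Dekel et al. (2014) use a similar feedback, on node degrees, to find a hidden clique.

## 4 APPLICATIONS

**Preprocessing for spectral methods.** Take a studentized schedule and $a(x)=\rho_R^{-1/4}x^{-1/2}$. Let $u=u_\varphi$ with $\varphi(x)=\sqrt x$. Let $\Pi_\eta$ project on the $\lceil\eta n\rceil$ eigenvectors of $M$ with the largest absolute eigenvalues. Define the overlap
$$\mathrm{Ov}=\lim_{\eta\downarrow0}\ \lim_{n\to\infty}\|\Pi_\eta u\|^2,$$
where the inner limit is in probability. It bounds the squared projection of $u$ on any $o(n)$ leading eigenvectors. The case $R=0$ is the unpruned network.

**Corollary 1** (When preprocessing helps). *Under Assumptions 1–2, the unpruned network has $\mathrm{Ov}=(1-t^{-2})_+$. For studentized schedules:*

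- *If $\gamma=0$, then $\mathrm{Ov}=\big(1-1/(\rho_Rt^2)\big)_+$. Every schedule with $R\ge1$ strictly raises the threshold, and strictly lowers the overlap when $t>1$.*
- *If $\gamma>0$, one suitable round gives $\mathrm{Ov}>0$ for some $t<1$.*
- *In the SBM, $\mathrm{Ov}=\big(1-\rho_R/(t^2\pi_R^2)\big)_+$. If $m=n^{o(1)}$, some schedule gives positive overlap if and only if $t^2\,\Gamma(\gamma t^2)>1$.*

**A single cutoff on DCRC.** DCRC removes the degree parameters from the mean of the curvature, but they remain in its variance. A common cutoff therefore creates spurious structure indexed by degree.

**Corollary 2** (Spurious eigenvectors). *Suppose that Assumptions 1–2 hold and that $\nu$ has infinite support. Let $R=1$ and $\tau_0=c\sqrt{xy}$ with $c\ne0$. For every $a$, $\varphi$, $t$ and fixed $k$, the projection of $u_\varphi$ on the $k$ eigenvectors of $M$ with the largest absolute eigenvalues tends to zero in probability.*

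Without pruning, for fixed $K$ and large $t$, the $K$ leading eigenvectors classify most nodes correctly (Lei & Rinaldo, 2015).

**Divisive community detection.** Above the critical point, no second algorithm is needed.

**Theorem 4** (Recovery by pruning alone). *Consider the SBM under Assumption 1, with $\gamma t^2>\mu_c$ and $(\log n)^2\le m\le e^{\sqrt{\log n}}$. There are deterministic numbers $h_r$, used as cutoffs for $O(\log n)$ rounds, such that with probability tending to one:*

- *no between-community edge survives;*
- *all but $o(n)$ nodes lie in the largest surviving component of their own community.*

When $\gamma>\mu_c$, this includes the interval $\mu_c/\gamma<t^2<1$ below the Kesten–Stigum threshold.

## 5 DISCUSSION

In our model, the value of curvature pruning is governed by $\mu=\gamma t^2$. With few communities, pruning acts on the spectral measure as random deletion does. With communities of size about $\sqrt n$, it helps. In the SBM beyond $\mu_c$, repeated pruning solves the problem even though the initial curvature histograms overlap.

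The results have several limits. The model is symmetric and the degree is close to $\sqrt n$. The cutoffs are computed from the model parameters, and we have not analyzed empirical percentiles. The positive parts of Corollary 1 concern $o(n)$ leading eigenvectors rather than exactly $K$. The negative results cover any fixed number of rounds, but not a number that grows with $n$. Finally, we have characterized and bounded $\mu_c$ without finding its value.

## REFERENCES

Ajanki, O., Erdős, L., & Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields*.

Anonymous (n.d.). Degree-corrected Ricci curvature for networks. Manuscript.

Benaych-Georges, F., & Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*

Carpentier, A., Giraud, C., & Verzelen, N. (2025). Phase transition for stochastic block model with more than √n communities (II). arXiv:2511.21526.

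Chin, B., Mossel, E., Sohn, Y., & Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Dekel, Y., Gurel-Gurevich, O., & Peres, Y. (2014). Finding hidden cliques in linear time with high probability. *Combin. Probab. Comput.*

Deshpande, Y., & Montanari, A. (2015). Finding hidden cliques of size √(N/e) in nearly linear time. *Found. Comput. Math.*

Erdős, P., & Tetali, P. (1990). Representations of integers as the sum of k terms. *Random Structures Algorithms*.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.*

Karrer, B., & Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E*.

Kolahdooz, A., Garcia, J. J., & Percival, S. (2026). Curvature-guided sparsification for graphs with community structure. arXiv:2610.38708.

Kotharkar, V. (2026). LLY Ricci reweighting in stochastic block models. arXiv:2603.11060.

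Lei, J., & Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*

Park, Y. J., & Li, D. (2025). Lower Ricci curvature for efficient community detection. arXiv:2401.10124.

Paul, S., Milenkovic, O., & Chen, Y. (2018). Higher-order spectral clustering under superimposed stochastic block model. arXiv:1812.06515.

Radicchi, F., Castellano, C., Cecconi, F., Loreto, V., & Parisi, D. (2004). Defining and identifying communities in networks. *PNAS*.

Riordan, O. (2008). The k-core and branching processes. *Combin. Probab. Comput.*

Rudelson, M., & Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*.

Sia, J., Jonckheere, E., & Bogdan, P. (2019). Ollivier-Ricci curvature-based method to community detection in complex networks. *Sci. Rep.*

Tian, Y., Lubberts, Z., & Weber, M. (2023). Curvature-based clustering on graphs. arXiv:2307.10155.

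## A PROOFS

We write $X\prec Y$ if $X\le(m\log n)^CY$ with probability $1-O(n^{-20})$, where $C$ depends only on $R$. By Assumption 2, any quantity that is $\prec n^{-1/8}$ tends to zero. We often use
$$\delta\lesssim\sqrt q\prec n^{-1/4},\qquad s\delta\asymp\sqrt d,\qquad s\delta^2\lesssim m,\qquad dq=m^2.$$

Write $A=A^b\vee E$. The *background* edges $A^b_{ij}$ have probability $q\theta_i\theta_j$. The *planted* edges are $E_{ij}=\xi_{ij}1\{\ell_i=\ell_j\}$, where the $\xi_{ij}$ are independent coins of probability $\delta\theta_i\theta_j/(1-q\theta_i\theta_j)$. Let $\hat A\supseteq A$ be the graph built from the same variables after merging communities 1 and 2.

Call two edges adjacent if they lie in a common triangle. The *ball* of an edge consists of the edges within distance $R$ of it. Whether an edge survives is determined by its ball, together with the degree estimates and tie-breakers on that ball. Lemmas 1 and 3 hold for any fixed radius.

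### A.1 LOCAL STRUCTURE

We use the disjointness bound of Erdős & Tetali (1990). If a family of events has total probability $\lambda$, then the chance that some $x$ mutually independent members all occur is at most $\lambda^x/x!$.

**Lemma 1.** *In $\hat A$:*

*(a) degrees are $O(d)$ and planted degrees are $O(\sqrt d)$ with probability $1-O(n^{-20})$, and codegrees and ball sizes are $\prec1$;*

*(b) for all $j\ne k$, the number of edges at $j$ whose ball contains node $k$ is $\prec1$;*

*(c) for all $i$, the number of edges at $i$ whose ball contains a planted edge is $\prec\sqrt d$.*

*Proof.* Part (a) follows from Chernoff's bound.

(b) Condition on $\theta$, the labels and $\hat A-k$. Let $\mathcal E$ be the union, in $\hat A-k$, of the balls of the edges at $j$. Then $|\mathcal E|\prec d$. All edge probabilities are $O(\sqrt q)$, so the expected number of edges of $\mathcal E$ with both ends adjacent to $k$ is $\prec dq\prec1$.

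By the disjointness bound, a largest matching of such edges has size $\prec1$. By the codegree bound, their total number is $\prec1$. If $i\neq k$ and the ball of $ji$ contains $k$, then it contains such an edge, namely the last edge before $k$ is first reached. Each edge lies in $\prec1$ balls, which proves (b).

(c) Condition on $\theta$, $A^b$ and $\ell_i$. Let $\mathcal E$ be the union, in $A^b$, of the balls of the edges at $i$. Apart from the $O(\sqrt d)$ planted edges at $i$, each edge counted in (c) leads to a triangle $abv$ with $ab\in\mathcal E$ and $av$ planted.

The side $bv$ is either background or planted. So the expected number of these triangles is
$$\prec d\,\big(d\delta/K+n\delta^2/K^2\big)\prec\sqrt d .$$
Triangles that are node-disjoint outside $i$ occur independently. Hence a largest such family has size $\prec\sqrt d$. By (a) and (b), each node other than $i$ lies in $\prec1$ of the triangles. Each triangle accounts for $\prec1$ edges at $i$. ∎

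Let $B[\vartheta]$ be the output when a vector $\vartheta\in I^n$ replaces $\hat\theta$. Let $B^*$ be the result of pruning $A^b$ with the true $\theta$.

**Lemma 2.** *If $\vartheta,\vartheta'$ do not depend on the tie-breakers and $\|\vartheta-\vartheta'\|_\infty\prec\epsilon$, then each row of $B[\vartheta]-B[\vartheta']$ has $\prec1+d\epsilon$ nonzero entries. Given the graph, each edge is affected with probability $\prec\epsilon$.*

*Proof.* Induction in (1), with the central limit theorem for $N$, gives $p_r\to\rho_r$ uniformly. In particular $\Lambda_r\ge1$ for large $n$. Changing $\Lambda_k$ or $h_k$ by $\eta$ changes $p_{r+1}$ by at most $\eta$. A second induction then shows that $h_r$ has Lipschitz constant $\prec1$.

Call an edge *fragile* if, in some round, its tie-breaker plus an integer lies between its two cutoffs. Given everything but the tie-breakers, edges are fragile independently, each with probability $\prec\epsilon$. The two outputs agree on any edge whose ball has no fragile edge. The balls of the edges at one node contain $\prec d$ edges, so Chernoff's bound finishes the proof. ∎

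Since $\|\hat\theta-\theta\|_\infty\prec d^{-1/2}$, Lemmas 1(c) and 2 show that
$$\text{each row of }B-B^*\text{ has }\prec\sqrt d\text{ nonzero entries.}\tag{4}$$

Next we define a random *tree of triangles*. An edge whose ends have parameters $x,y$ receives a Poisson process of new apexes, each joined to both ends by background edges. The intensity of apexes with parameter $v$ is $m^2xyv^2\nu(dv)$. A planted edge also receives apexes joined by two planted edges, with intensity $s\delta^2xyv^2\nu(dv)$. The construction is repeated independently on each new edge.

**Lemma 3.** *Let $F$ be a triangle-free graph on a set $U$ of at most four nodes, and condition on their parameters. Consider either*

- *$A^b$, given that it induces $F$ on $U$; or*
- *$A$ or $\hat A$, given that $U$ lies in one community and induces the planted graph $F$ and no background edge.*

*Except with probability $\prec\sqrt q$, the balls of the edges of $F$ can be coupled with independent trees of triangles, with no further edges among their nodes. In the merged community of $\hat A$, the planted intensity is doubled.*

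*Proof.* Explore the balls one edge $ab$ at a time, revealing the undiscovered nodes adjacent to both ends. By Lemma 1(a), there are $\prec1$ steps and discovered nodes.

Given the history, the undiscovered nodes have i.i.d. parameters, labels and edges to the discovered set. Each is conditioned only on not having been found earlier, an event of probability $1-O_\prec(q^2)$. At each step, the following defects have probability $\prec\sqrt q$.

- An apex is adjacent to a third discovered node or to another apex. This is unlikely because edge probabilities are $O(\sqrt q)$.
- An apex is joined by one planted and one background edge. The expected number of these is $O(s\delta q)=O(m\sqrt q)$.
- A background edge receives an apex joined by two planted edges. The newer end of a background edge has a nearly uniform label. Averaged over that label, the expected number is $O(s\delta^2/K)=O(q)$.

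The remaining apexes form a binomial process. Its intensity is the stated one, times $1+O_\prec(\sqrt q)$. Poisson approximation completes the coupling. ∎

### A.2 PROOF OF THEOREM 1

We first solve the process on the tree, as is done for cores of random graphs (Riordan, 2008). Call every edge *$0$-good*. Call an edge *$(r+1)$-good* if, for all $k\le r$,
$$1+\zeta^{(k)}+\#\{\text{child triangles whose two new edges are }k\text{-good}\}\ge h_k.$$
The extra $1$ stands for the parent triangle.

Suppose that an edge belongs to $A^{(k)}$. We claim that one of its child triangles is present in $A^{(k)}$ exactly when both new edges are $k$-good. This follows by induction on $k$, because a triangle contributes one to the count of each of its edges for as long as it is intact.

So the root survives exactly when it passes the tests above without the extra $1$. For a background root, the counts are jointly distributed as $N(\Lambda_k)$, and $p_r$ in (1) is the probability of being $r$-good. For a planted root, they are distributed as
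$$N\big(\Lambda_k+s\delta^2\langle p'_k\rangle\big),\tag{5}$$
where $p'_k$ is the probability that a planted edge is $k$-good.

Subtract $\Lambda_k$ and divide by $m$. The terms $1$ and $\zeta^{(k)}$ vanish in the limit. By induction and the central limit theorem, $p_r\to\rho_r$ and $p'_r\to\pi_r$ uniformly. The survival probabilities of the root have the same limits.

Apply Lemma 3 to one edge and to two edges with a common end. The resulting first and second moments show that, for continuous $\chi$ and in $L^2$,
$$\frac1d\sum_jB^*_{1j}\chi(\theta_j)-\theta_1\!\int\! y\,\rho_R(\theta_1,y)\chi(y)\,\nu(dy)\to0,\tag{6}$$
$$\frac1{\sqrt d}\sum_jE_{1j}B[\theta]_{1j}\chi(\theta_j)-t\theta_1\!\int\! y\,\pi_R(\theta_1,y)\chi(y)\,\nu(dy)\to0.\tag{7}$$
By symmetry, both limits also hold given $\ell_1$. By Lemma 2, (7) holds for any $B[\vartheta]$ as in that lemma with $\|\vartheta-\theta\|_\infty\prec d^{-1/2}$.

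The labels are independent of $B^*$, so (4) and (6) give the first claim. If $\gamma>0$, then $\delta\gg q$, and almost all within-community edges are planted. Then (7) gives the second claim. ∎

### A.3 PROOF OF THEOREM 2

Fix $z$ with $\operatorname{Im}z$ large. Let $D=\operatorname{diag}(a(\theta_i))$. For an invertible diagonal matrix $Y$,
$$(YMY-z)^{-1}=Y^{-1}(M-zY^{-2})^{-1}Y^{-1}.$$
If $Y$ tends to the identity in norm, the resolvent therefore changes by $o(1)$ in norm. So we may take $M=d^{-1/2}DBD$.

Write $G=(M-z)^{-1}$ and $g_i=g(\theta_i)$. A decoration on $B$ carries over to $M$ and $G$.

**Step 1: the diagonal of the resolvent.** We show that $\epsilon_n:=\mathbb E|G^*_{11}-g_1|\to0$. Let $x$ be the first column of $M^*$ without its diagonal entry, and let $G'$ be the resolvent of the remaining minor. The Schur complement formula and the equation for $g$ give
$$G^*_{11}-g_1=G^*_{11}\,g_1\big(x^\top G'x-(Vg)(\theta_1)\big).\tag{8}$$

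Let $G''$ be the resolvent obtained by deleting node 1 *before* pruning. Given $\theta$, it is independent of the first row of $A^b$. By Lemma 1(b), the two pruned graphs differ in $\prec1$ entries per row. Hence $\|G'-G''\|\prec d^{-1/2}$.

The vector $x$ still depends on $G''$, so we need a bound that is uniform in $x$. Put $\|H\|_{\infty\to1}=\max|f^\top Hf'|$ over $f,f'\in[-1,1]^n$. We use the following form of Rudelson & Vershynin (2007, Theorem 1.5). If $H$ is real symmetric with zero diagonal, and $Q$ contains each index independently with probability $p$, then
$$\mathbb E\|H_{Q\times Q}\|_{\infty\to1}\lesssim p^2\|H\|_{\infty\to1}+p^{3/2}\sum_j\|He_j\|\lesssim p^{3/2}n\|H\|.$$
The support of $x$ lies in such a set $Q$, independent of $G''$, with $p=O(q)$. The entries of $x$ are $O(d^{-1/2})$. Apply the bound to the real and imaginary off-diagonal parts of $G''$. This gives
$$x^\top G'x=\sum_jx_j^2G''_{jj}+o_P(1).$$

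By (6), $\sum_jx_j^2g_j=(Vg)(\theta_1)+o_P(1)$. Since $x_j^2\le CA^b_{1j}/d$, independence gives
$$\mathbb E\sum_jx_j^2|G''_{jj}-g_j|\le\frac Cn\sum_j\mathbb E|G''_{jj}-g_j|\le C\epsilon_n+o(1).$$
The last step uses that $G'$ differs from the corresponding block of $G^*$ by a rank-one matrix of bounded norm. The left side of (8) is bounded, so $\epsilon_n\le C(\operatorname{Im}z)^{-2}\epsilon_n+o(1)$. Thus $\epsilon_n\to0$.

By (4), $\mathbb E\|G-G^*\|_F^2=o(n)$. Nodes and labels are exchangeable, so
$$\mathbb E\big[|G_{11}-g_1|\ \big|\ \ell_1\big]\to0.\tag{9}$$

**Step 2: conditioning.** Let $\mathcal F$ be generated by $\theta$, $A^b$, $\xi$, the tie-breakers, the set $S$, and the labels outside $S$. It determines $\hat A$. Given $\mathcal F$, the signs $(\sigma_i)_{i\in S}$ are independent and uniform. Write $\mathbb E_\sigma$ for the conditional expectation.

Let $\tilde\theta_i$ be $\mathbb E_\sigma n_i/d$, clipped to $I$, and put $\tilde B=B[\tilde\theta]$. Only $O(\sqrt d)$ edges at each node depend on $\sigma$. Hoeffding's inequality therefore gives $\|\hat\theta-\tilde\theta\|_\infty\prec d^{-3/4}$. By Lemma 2, $\|M-\tilde M\|\prec d^{-1/4}$.

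Set $B^0=\mathbb E_\sigma\tilde B$ and $X=\tilde B-B^0$. Let $L_{ij}$ be the set of nodes of $S$ that are ends of planted edges in the $\hat A$-ball of $ij$. It is empty if $\hat A_{ij}=0$. Then $X_{ij}$ is a bounded, centered, *even* function of the signs in $L_{ij}$. Lemma 1 gives
$$\begin{gathered}|L_{ij}|\prec1,\qquad \#\{j:L_{ij}\ne\emptyset\}\prec\sqrt d,\qquad \#\{(i,j):L_{ij}\neq\emptyset\}\prec s\sqrt d,\\ \#\{i:k\in L_{ij}\}\prec1\quad\text{for }k\ne j.\end{gathered}\tag{10}$$
In particular, $\|\tilde G-G^0\|_F^2\prec s/\sqrt d$. Together with (9), this gives
$$|S|^{-1}\sum_{j\in S}|G^0_{jj}-g_j|^2\to0\quad\text{in probability.}\tag{11}$$

**Step 3: Fourier expansion.** Fix a continuous complex function $\psi$. Write $DG^0u_\psi=\sum_{k\in S}\sigma_kH_k$. The matrix $H$ with columns $H_k$ is $\mathcal F$-measurable, and
$$\|H\|\lesssim s^{-1/2},\qquad\|H\|_F\lesssim1,\qquad H_{jj}=a(\theta_j)G^0_{jj}\psi(\theta_j)/\sqrt{|S|}.$$

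Expand $X=\sum_{J\subseteq S}X^J\prod_{k\in J}\sigma_k$. Only sets with $|J|\prec1$ occur. For each $k$, write $X=\mathbb E_kX+\sigma_k\partial_kX$, where $\mathbb E_kX$ and $\partial_kX$ do not involve $\sigma_k$. Then
$$\sum_k\sigma_kXH_k=\sum_k\sigma_k(\mathbb E_kX)H_k+\sum_k(\partial_kX)H_k.\tag{12}$$

By Parseval's identity and Cauchy–Schwarz, the first sum on the right has conditional mean squared norm
$$\sum_J\Big\|\sum_{k\in J}X^{J\setminus k}H_k\Big\|^2\prec\sum_J\|X^JH\|_F^2\le\|H\|^2\,\mathbb E_\sigma\|X\|_F^2\prec\sqrt d.$$

Coordinate $i$ of the second sum is $\sum_j\sum_{k\in L_{ij}}\partial_kX_{ij}H_{jk}$. By (10) and Cauchy–Schwarz, the terms with $k\ne j$ form a vector of squared norm
$$\prec\sqrt d\,\sum_{i,j}\ \sum_{k\in L_{ij}\setminus j}|H_{jk}|^2\prec\sqrt d\,\|H\|_F^2\prec\sqrt d.$$

For the terms with $k=j$, put $f_{ij}=\partial_jX_{ij}-\sigma_iX_{ij}^{\{i,j\}}$, where the second term is zero if $i\notin S$. Since $X$ is even, $f_{ij}$ has no constant term. By construction it has no $\sigma_i$ term either.

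So $f_{ij}$ and $f_{ij'}$ are orthogonal unless $L_{ij}$ and $L_{ij'}$ share a node other than $i$. By (10), each $j$ has $\prec1$ such $j'$. Hence
$$\sum_i\mathbb E_\sigma\Big|\sum_{j\in S}f_{ij}H_{jj}\Big|^2\prec s\sqrt d\cdot s^{-1}=\sqrt d.$$

Up to an error of norm $o_P(\sqrt d)$, the vector (12) therefore has coordinates
$$\sigma_i\sum_{j\in S}\mathbb E_\sigma\big[\sigma_i\sigma_j\tilde B_{ij}\big]H_{jj}.\tag{13}$$

**Step 4: the signal.** If $A^b_{ij}=0$, then $\sigma_i\sigma_j\tilde B_{ij}=E_{ij}\tilde B_{ij}$ for $i,j\in S$. If $A^b_{ij}=1$, both expressions have conditional mean zero unless $i,j\in L_{ij}$. Let $b_i$ count the exceptional $j$, those with $A^b_{ij}=1$ and $i,j\in L_{ij}$. By (10), $b_i\prec\sqrt d$.

In a tree of triangles, the newer end of a background edge meets no planted edge. So each exceptional pair lies in the ball of a planted edge of $\hat A$ in $S$ that is of one of two kinds. Either that edge is also a background edge, or the coupling of Lemma 3 fails for it at radius $2R$. Thus $\mathbb E\sum_ib_i\prec s\sqrt d\sqrt q$, and $\mathbb E\sum_ib_i^2=o(sd)$.

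We may therefore replace $\sigma_i\sigma_j$ by $E_{ij}$ in (13). The matrix $\mathbb E_\sigma[E_{ij}\tilde B_{ij}]$ has row sums $O(\sqrt d)$. So by (11), we may also replace $G^0_{jj}$ by $g_j$. Now (7) and Jensen's inequality give
$$\big\|(\tilde M-M^0)G^0u_\psi-u_{T(g\psi)}\big\|\to0\quad\text{in probability.}$$

Choose $\psi$ as in (3). It exists by a Neumann series. Then $(\tilde M-z)G^0u_\psi=u_\varphi+o_P(1)$, and hence $Gu_\varphi=G^0u_\psi+o_P(1)$.

Given $\mathcal F$, the form $u_\varphi^\top G^0u_\psi$ has variance $O(1/s)$. By (11), its conditional mean tends to $\int\varphi g\psi\,d\nu$. This proves (3). The limit is asymptotic to $-z^{-1}\int\varphi^2d\nu$ as $\operatorname{Im}z\to\infty$. So no mass escapes, and weak convergence follows.

Finally, $\gamma=0$ gives $\pi_R=\rho_R$. Independent deletion satisfies (4), (6) and (7) with this kernel, and the fate of an edge depends on that edge alone. The same proof applies, with the deletion coins included in $\mathcal F$. ∎

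### A.4 PROOF OF THEOREM 3

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put $Z_r=W(\rho_r^2)/\rho_r$ and $\mu_r=\mu\pi_r^2/\rho_r$. Then
$$\rho_{r}=\mathbb P(Z_k\ge\tau_k,\ k<r),\qquad\pi_{r}=\mathbb P(Z_k+\mu_k\ge\tau_k,\ k<r).$$
For a fixed schedule, induction shows that $\pi_r$ is continuous and nondecreasing in $\mu$. Define $\mu_c=\inf\{\mu:\Gamma(\mu)=\infty\}$. The events above are increasing in the increments of $W$. So Harris's inequality gives
$$\pi_{r+1}\ge\pi_r\,\Phi(\mu_r-\tau_r).\tag{14}$$

**A bound for all schedules.** Let $e_r=\mathbb E[Z_r^2\mid Z_k\ge\tau_k,\ k<r]$ and $\beta=\rho_r/\rho_{r-1}$. Given $Z_0,\dots,Z_{r-1}$, the variable $Z_r$ is normal with mean $\beta Z_{r-1}$ and variance $1-\beta^2$. The last test is passed with conditional probability $\beta$. Hence
$$e_r\le\beta^2(e_{r-1}/\beta)+1-\beta^2.$$
Since $e_0=1$ and $2\beta+1-\beta^2\le2$, we have $e_r\le2$ for all $r$.

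**The jump.** Suppose that some schedule reaches $\mu_r\ge4$. Continue it with $\tau_r=\mu_r/2$. Markov's inequality gives $\rho_{r+1}\le8\rho_r/\mu_r^2$. With (14),
$$\mu_{r+1}\ge\mu_r^3\,\Phi(\mu_r/2)^2/8\ge1.9\,\mu_r.$$
Repeating this choice gives $\rho_r\to0$. It also gives $\inf_r\pi_r>0$, because $\prod_r\Phi(\mu_r/2)>0$. This proves the second claim.

The same argument shows that $\mu\Gamma(\mu)\le4$ for $\mu<\mu_c$. Continuity for each schedule extends this to $\mu_c$. Monotonicity then gives $\Gamma(\mu)\le4/\mu_c$ for all $\mu\le\mu_c$.

**Upper bound on $\mu_c$.** Take $\mu=1.1$ and the schedule $(1.1,\,2,\,3)$. Use (14) and $\rho_{r+1}\le\bar\Phi(\tau_r)$. In turn,
$$\mu_1\ge\frac{1.1}{4\bar\Phi(1.1)}>2,\qquad\mu_2\ge\frac{1.1}{16\bar\Phi(2)}>3,\qquad\mu_3\ge\frac{1.1}{64\bar\Phi(3)}>4.$$

**Lower bound on $\mu_c$.** We use a second-moment recursion of the kind in Deshpande & Montanari (2015). Let $P_r$ and $Q_r$ be the laws on $\{0,\dots,r\}$ with tails $\pi_k$ and $\rho_k$. Put $\chi_r=\sum_kP_r(k)^2/Q_r(k)$. This quantity is multiplicative over independent copies, and it cannot increase when a function is applied.

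The minimum of two independent copies has tails $\pi_k^2$ or $\rho_k^2$. So its corresponding quantity $\chi'_r$ is at most $\chi_r^2$.

Compare $(W(\rho_k^2)+\mu\pi_k^2)_{k\le r}$ with $(W(\rho_k^2))_{k\le r}$. By independence of increments, their likelihood ratio has second moment $\exp(\mu^2\chi_r')$. The laws $P_{r+1}$ and $Q_{r+1}$ are the images of these two vectors under one function. Hence
$$\chi_{r+1}\le\exp(\mu^2\chi_r^2),\qquad\chi_0=1.$$
If $\mu^2\le1/(2e)$, induction gives $\pi_r^2/\rho_r\le\chi_r\le\sqrt e$. Thus $\mu_c\ge(2e)^{-1/2}$, and $4/\mu_c<10$. ∎

### A.5 PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Here the kernel of $V$ equals one, so $g$ is the Stieltjes transform of the semicircle law. By (9), the empirical spectrum of $M$ converges to that law.

Let $(\lambda_k,f_k)$ be an orthonormal eigenbasis of $T$. Then (3) equals
$$\sum_k\Big(\int\varphi f_k\,d\nu\Big)^2\frac{g}{1+\lambda_kg}.$$
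The measure with transform $g/(1+\lambda g)$ has a density on $[-2,2]$. If $|\lambda|>1$, it also has an atom of mass $1-\lambda^{-2}$ at $\lambda+1/\lambda$ (Benaych-Georges & Nadakuditi, 2011). Hence
$$\mathrm{Ov}=\sum_{|\lambda_k|>1}\Big(\int\varphi f_k\,d\nu\Big)^2(1-\lambda_k^{-2}).$$

The kernel of $T$ is $t\sqrt{xy}\,\pi_R/\sqrt{\rho_R}$. If $\pi_R$ is constant, then $T$ has rank one, with eigenfunction $\varphi$ and eigenvalue $t\pi_R/\sqrt{\rho_R}$. This covers the unpruned network, the case $\gamma=0$ and the SBM.

In general the kernel is positive, so the top eigenfunction is positive. Therefore $\mathrm{Ov}>0$ exactly when $\|T\|>1$. For $R=1$, and a constant $c>0$ depending only on $\nu$,
$$\|T\|\ge\int\varphi\,T\varphi\,d\nu\ge t\,\bar\Phi(\tau_0-c\gamma t^2)\big/\sqrt{\bar\Phi(\tau_0)}.$$
If $\gamma>0$, then $\Phi(\tau_0-c\gamma)=o(\Phi(\tau_0))$ as $\tau_0\to-\infty$. So at $t=1$, the right side exceeds one for some $\tau_0$. By continuity it does so for some $t<1$. ∎

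**Corollary 2.** Here $\rho_1(x,y)=\bar\Phi(c\sqrt{xy})$. As a function of $(\sqrt x,\sqrt y)$, this kernel is entire. Its power series is diagonal and has infinitely many nonzero terms.

Suppose that it had finite rank on $L^2(\nu)$. Then all its minors of some fixed size would vanish on the support of $\nu$. That support has an accumulation point, so the minors would vanish identically. This contradicts the form of the power series.

Hence the kernel $a(x)a(y)xy\,\rho_1(x,y)$ has $k$ orthonormal continuous eigenfunctions $f_l$ with nonzero eigenvalues. The vectors $(f_l(\theta_i)/\sqrt n)_i$ are asymptotically orthonormal. By (4) and (6), the compression of $M/\sqrt d$ to their span converges to a nonsingular matrix.

So the $k$ largest absolute eigenvalues of $M$ are at least of order $\sqrt d$. By Theorem 2, the spectral measure of $u_\varphi$ is tight, and its mass on these eigenvalues vanishes. ∎

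### A.6 PROOF OF THEOREM 4

The cutoffs are now numbers, so no degree estimates are involved. We use three phases.

**Phase 1.** By Theorem 3, there is $c>0$ such that finite schedules achieve $\pi_R\ge2c$ with $\rho_R$ arbitrarily small. Put $\kappa=\mu c^2/4$. Run such a schedule, with $\rho_R$ small in terms of $c$ and $\kappa$.

**Phase 2.** Run $\lceil\log_2\log_2n\rceil$ further rounds with $h_r=\Lambda_r+\kappa m$, where $\Lambda_r$ is still given by (1). Chebyshev's inequality gives $p_{r+1}\le2p_r^2/\kappa^2$. So $p_r\le1/n$ at the end.

As long as $p'_r\ge c$, the count (5) has mean at least $\Lambda_r+3\kappa m$. Its variance is at most $m^2p_r^2+2\mu m$. A planted root therefore fails round $r$ with probability at most $(p_r^2+2\mu/m)/\kappa^2$. These bounds sum to less than $c/2$.

By induction, $p'_r\geq c$ throughout, and a planted root survives with some probability $\pi_*\ge c$. The probability that it survives with fewer than $2\kappa m$ planted triangles is $e^{-\Omega(m)}$.

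Let $B'$ be the network after Phase 2. At radius $O(\log\log n)$, every factor hidden by $\prec$ in Lemmas 1 and 3 is $(m\log n)^{O(\log\log n)}=n^{o(1)}$. So the two lemmas still apply. Call a within-community edge of $B'$ *weak* if it lies in fewer than $2\kappa m$ triangles of $B'$ inside its community. By Markov's inequality, with probability tending to one,
$$\#\{\text{between-community edges of }B'\}\le n^{4/5}d,\qquad\#\{\text{weak edges}\}\le n^{4/5}\sqrt d.\tag{15}$$

**Phase 3.** Run $L=\lceil C_0\log n/\log m\rceil$ rounds with cutoff $\kappa m$, for a large constant $C_0$. By Chernoff's bound and union bounds, the following hold with probability tending to one.

1. Every node set $U$ spans at most $C|U|(q|U|+\log n)$ background edges.
2. Two nodes in different communities have at most $\log n$ common neighbors in those two communities.
3. Two nodes in one community have at most $Cm$ common neighbors in it.

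*Between-community edges.* Let $U_r(i)$ be the set of current neighbors of $i$ outside its community. Suppose that $j\in U_{r+1}(i)$. By property 2, $j$ has at least $\kappa m/2$ background neighbors in $U_r(i)$. Property 1 then gives
$$|U_{r+1}(i)|\le C'|U_r(i)|\,\big(q|U_r(i)|+\log n\big)/m.$$

Call $i$ *heavy* if $q|U_r(i)|>\sqrt m$. At any other node, the set shrinks by a factor $O(m^{-1/2})$ per round. It is therefore empty after a *stage* of $O(\log n/\log m)$ rounds.

By (15), the initial heavy set $U$ has at most $n^{5/6}$ nodes. After one stage, all between-community edges lie inside $U$. By property 1, the new heavy set has size at most
$$Cq|U|(q|U|+\log n)\le n^{-1/7}|U|.$$
Repeating this, no node is heavy after six stages. No between-community edge remains after seven.

*Within-community edges.* Let $w_r$ count those deleted in the first $r$ rounds of Phase 3. An edge that is not weak must lose $\kappa m$ triangles inside its community before it is deleted. By property 3, each deletion destroys at most $Cm$ such triangles. Hence
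$$w_{r+1}\le n^{4/5}\sqrt d+C'w_r.$$
Since $L=o(\log n)$, we get $w_L=o(n\sqrt d)$. By symmetry, a given community $\mathcal C$ loses $o_P(s\sqrt d)$ edges.

*Connectivity.* Let $Y_{ij}=B'_{ij}-\pi_*\delta$ for distinct $i,j\in\mathcal C$, and let $Y_{ii}=0$. By Lemma 3, any $k$ sides of a four-cycle in $\mathcal C$ all belong to $B'$ with probability $(1+o(1))(\pi_*\delta)^k$. So the terms of $\mathbb E\operatorname{tr}Y^4$ with four distinct nodes sum to $o(s^4\delta^4)=o(d^2)$. The other terms contribute $O(s^3\delta^2)=O(d^2/m)$. Thus $\|Y\|=o_P(\sqrt d)$.

Fix $\eta>0$. With probability tending to one, any two disjoint subsets of $\mathcal C$ of size at least $\eta s$ are joined by at least $c\eta^2s^2\delta/2\asymp s\sqrt d$ edges of $B'$. Phase 3 cannot delete all of them. So the largest component misses $o_P(s)$ nodes of $\mathcal C$. Averaging over the communities completes the proof. ∎
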